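\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,times}
\usepackage[round]{natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}
\DeclareMathOperator{\risk}{risk}
\DeclareMathOperator{\rob}{rob}
\DeclareMathOperator{\cert}{cert}
\DeclareMathOperator{\lip}{lip}
\DeclareMathOperator{\aex}{ae}
\DeclareMathOperator{\clip}{clip}
\DeclareMathOperator{\E}{\mathbb E}
\newcommand{\R}{\mathbb R}
\newcommand{\inp}[1]{\langle #1\rangle}

\title{Lipschitz Extension and the Price of\\ Lipschitz Regularisation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The Wasserstein robust risk of a model is at most its empirical risk plus a multiple of its Lipschitz constant. We ask how much is lost by minimising this bound in place of the robust risk. For regression on $n$ samples the worst ratio is, up to constants, the absolute Lipschitz extension constant $\aex(n)$, whose best known lower bound is of order $\sqrt{\log n}$. We prove that $\aex(n)\ge(\log n)^{11/20-o(1)}$. For randomised classification with a metric on the labels we obtain the exponent $9/16$. In both cases there are problems on which the nearest neighbour rule is robust and the Lipschitz certificate of every model is nearly vacuous.
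\end{abstract}

\section{Introduction}

Let $\ell_f(x,y)$ be the loss of a model $f$ on an input $x$ with label $y$, and write $\risk(f;\mu)=\int\ell_f\,d\mu$. Suppose an adversary may move the inputs of a sample $\mu$ by an average distance $\rho$, and let $B_\rho(\mu)$ be the set of distributions it can reach. Then
\begin{equation}\label{eq:bound}
\sup_{\nu\in B_\rho(\mu)}\risk(f;\nu)\le\risk(f;\mu)+\rho\lip_X(\ell_f),
\end{equation}
where $\lip_X$ is the Lipschitz constant in the input. \citet{cranko18} develop this bound for deep networks with an arbitrary metric space of labels, and offer it as the justification for Lipschitz regularisation.

An upper bound shows that regularised models are robust. To know that regularisation is a good way to \emph{find} robust models we need a converse: if some model has small robust risk, some model should have a small certificate \eqref{eq:bound}. We show that for regression this converse is equivalent to the problem of \citet{jls86} on extending Lipschitz maps from $n$ points of a metric space into a Banach space. The optimal loss $\aex(n)$ in that problem is known to satisfy
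\begin{equation}\label{eq:known}
c\sqrt{\log n}\le\aex(n)\le C\frac{\log n}{\log\log n}
\end{equation}
\citep{nr17,ln05}. The exponent $1/2$ on the left goes back to \citet{jl84}. Our main result raises it to $11/20$. In particular, neither $\aex(n)$ nor the price of Lipschitz regularisation is of order $\sqrt{\log n}$.

Section~\ref{sec:prelim} fixes notation; Section~\ref{sec:ext} relates robust learning to extension (Theorem~\ref{thm:price}); Section~\ref{sec:main} gives the lower bounds (Theorem~\ref{thm:main} and Corollary~\ref{cor:ae}) and the construction behind them; Section~\ref{sec:disc} discusses earlier work; and Section~\ref{sec:conc} concludes. All proofs are in the appendix.

\section{Preliminaries}\label{sec:prelim}

We write $[m]=\{1,\dots,m\}$ and $t^\pm=\max(\pm t,0)$. The letters $c,C$ denote positive absolute constants, except where $c$ is an index. The least Lipschitz constant of a map $g$ is $\lip(g)$. Inputs lie in a separable metric space $(X,d_X)$, labels lie in a metric space $(Y,d_Y)$, and models are Borel maps. There are two settings.
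\begin{itemize}
\item Regression. Here $Y$ is a Banach space, $f:X\to Y$, and $\ell_f(x,y)=\|f(x)-y\|$.
\item Classification. Here $Y$ is finite, $f(x)$ is a probability measure on $Y$, and $\ell_f(x,y)=\sum_{y'}f(x)\{y'\}\,d_Y(y',y)$. We identify a label with its Dirac measure and give predictions the Wasserstein-1 distance.
\end{itemize}
Put $\lip_X(\ell_f)=\sup_y\lip(\ell_f(\cdot,y))$. This is at most $\lip(f)$. In regression the two are equal, as one sees by taking $y$ to be a value of $f$.

A \emph{sample} of size $n$ is a measure $\mu=\frac1n\sum_i\delta_{(x_i,y_i)}$, with repetitions allowed. The ball $B_\rho(\mu)$ has radius $\rho>0$ for the transport cost $d_X(x,x')+\kappa d_Y(y,y')$. We take $\kappa=\infty$, so labels do not move. The optimal robust risk and the optimal certificate are
\[
\rob(\mu,\rho)=\inf_f\sup_{\nu\in B_\rho(\mu)}\risk(f;\nu),\qquad
\cert(\mu,\rho)=\inf_f\bigl(\risk(f;\mu)+\rho\lip_X(\ell_f)\bigr),
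\]
where both infima run over all models. The \emph{price of Lipschitz regularisation} is the least $P$ with $\cert\le P\cdot\rob$ for all $X$, $Y$, $\rho$ and all samples of size at most $n$. We denote it by $P_{\rm reg}(n)$ for regression and $P_{\rm cls}(n)$ for classification.

For $n\ge2$, $\aex(n)$ is the infimum of those $K$ such that every $1$-Lipschitz map from at most $n$ points of a metric space $X$ into a Banach space has a $K$-Lipschitz extension to $X$. (Separability costs nothing here, since the distances to those points map $X$ into $\ell_\infty^n$.) If the extension must take values in the convex hull of the given values, we write $\aex^+(n)$. The upper bound in \eqref{eq:known} holds for $\aex^+(n)$ as well, because the extension of \citet{ln05} is an average against a partition of unity.

\section{Robust learning and Lipschitz extension}\label{sec:ext}

A robust model need not be continuous. Its existence does, however, force the labels to be Lipschitz on a well chosen part of the sample.

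\begin{theorem}\label{thm:price}
Fix $X$, $Y$ and $K\ge1$. Suppose every Lipschitz map from at most $n$ points of $X$ to $Y$ extends to a model whose Lipschitz constant is at most $K$ times as large. Then $\cert(\mu,\rho)\le6K\rob(\mu,\rho)$ for all $\rho$ and all samples of size at most $n$. Moreover,
\[
\tfrac12\aex(n)\le P_{\rm reg}(n)\le6\aex(n),\qquad P_{\rm cls}(n)\le6\aex^+(n).
\]
\end{theorem}

\begin{example}[Euclidean regression]\label{ex:euclid}
If $X$ and $Y$ are Euclidean spaces, Kirszbraun's theorem gives $K=1$. Lipschitz regularisation is then within a factor $6$ of the best robust risk, in every dimension.
\end{example}

\section{Robustness without a Lipschitz certificate}\label{sec:main}

If the sample labels have diameter at most $1$, a constant model shows that $\cert\le1$. The next theorem gives problems on which no certificate is much better than this, although a very simple model is robust.

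\begin{theorem}\label{thm:main}
Let $\alpha=11/20$ for regression and $\alpha=9/16$ for classification. For every large $n$ there are an input space $X=(\R^D,\|\cdot\|_\infty)$, a label space $Y$, a radius $\rho$, and a sample $\mu$ of size at most $n$ whose labels have diameter at most $1$, such that
\[
\rob(\mu,\rho)\le\frac{(\log\log n)^C}{(\log n)^{\alpha}}
\qquad\text{and}\qquad
\cert(\mu,\rho)\ge\frac1{(\log\log n)^C}.
\]
The nearest neighbour rule satisfies the first bound. In regression $Y$ is finite dimensional, and in classification every label occurs in the sample.
\end{theorem}

Together with Theorem~\ref{thm:price} this gives the following.

\begin{corollary}\label{cor:ae}
For every large $n$,
\[
\aex(n)\ge\frac{(\log n)^{11/20}}{(\log\log n)^C}
\qquad\text{and}\qquad
\aex^+(n)\ge\frac{(\log n)^{9/16}}{(\log\log n)^C}.
\]
\end{corollary}

\begin{remark}
The lower bound on $\cert$ concerns the exact Lipschitz constant of the loss of an arbitrary model. It therefore applies to every architecture and every upper estimate of that constant, including products of operator norms. The upper bound on $\rob$ continues to hold when labels may move, for any $\kappa\ge1/2$ (Lemma~\ref{lem:nn}).
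\end{remark}

\subsection{Lamplighter spaces}\label{sec:lamp}

Let $m$ be a large even integer. From now on $A\lesssim B$ means $A\le C(\log m)^CB$. We use the parameters below, with $s$ rounded up to an even integer.
\[
\begin{array}{l|cccc}
 & a & s & r=m^{1-\alpha} & M\\\hline
\text{regression} & m^{-1/10} & m^{7/20} & m^{9/20} & m^{1/10}\\
\text{classification} & m^{-1/8} & m^{5/16} & m^{7/16} & (\log m)^2
\end{array}
\]
Both rows satisfy $s,r\le\sqrt m$ and
\begin{equation}\label{eq:params}
\frac sa+\frac{am}r+\frac{m^{3/4}\sqrt M}{s}+\frac{mM}{s^2}\lesssim r.
\end{equation}

\paragraph{The base graph.}
For all $\Delta,g\ge3$ there is a $\Delta$-regular graph of girth at least $g$ on at most $4\Delta^g$ vertices \citep{es63}. Passing to a bipartite double cover and applying K\"onig's theorem, we get a $2m$-regular graph $G_0$ of girth greater than $4m$ on $\exp(O(m\log m))$ vertices, properly edge-coloured by $[2m]$.

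Let $G$ have vertices $u=(u_0,p,q)$, with $u_0\in G_0$ and $p,q\in\{\pm1\}^m$. The neighbour $u^j$ of $u$ is obtained by moving $u_0$ along its edge of colour $j$, and flipping $p_j$ if $j\le m$ or $q_{j-m}$ if $j>m$. Since $G$ covers $G_0$, it is $2m$-regular and has girth greater than $4m$. Its graph distance is $d_G$.

\paragraph{The lamps.}
Fix $H\in\{\pm1\}^{m\times m}$ all of whose submatrices satisfy
\begin{equation}\label{eq:H}
\|H_{I,J}\|_{\rm op}^2\le C_0(|I|+|J|)\log m,
\end{equation}
with $C_0$ absolute (Lemma~\ref{lem:matrix}). For $c\in[m]$ put $A_c(u)=(Hp)_c$ and $B_c(u)=(Hq)_c$. These are even integers. Let $\omega(A)$ and $\zeta(A)$ be the indicators of $\lfloor A/s\rfloor\equiv0$ and $\lfloor A/s\rfloor\equiv2$ modulo $4$. At the vertex $u$, call lamp $c$
\[
\text{\emph{open} if }\omega(A_c)=1\text{ and }B_c\ge0,\qquad\text{\emph{remote} if }\zeta(A_c)=1.
\]

Let $\Omega$ be the set of pairs $x=(u,z)$ with $u\in G$ and $z\in\{\pm1\}^m$. Join $(u,z)$ to each $(u^j,z)$ by a \emph{base edge} of length $1$. For each lamp $c$ open at $u$, join $(u,z)$ to the point with $z_c$ flipped by a \emph{lamp edge} of length $a$. An edge $e$ at $x$ has length $|e|$ and other endpoint $x^e$. Let $d$ be the minimum of $4m$ and the shortest path distance.

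Finally, attach to each $x$ a pendant point $t_x$ at distance $r$. Thus $t_x$ is at distance $d(x,x')+r$ from $x'\in\Omega$, and distinct pendant points are at distance
\[
d_T(x,x')=d(x,x')+2r.
\]
The pendant points will be the sample inputs. For real functions on $\Omega$, $\lip$ refers to $d$ and $\lip_T$ to $d_T$. Note that $\lip_T\phi\le\min(\lip\phi,\|\phi\|_\infty/r)$.

\begin{remark}
Here is the idea, stated informally for the classification row. Consider a model that predicts $x$ at $t_x$ and has Lipschitz constant much less than $m^\alpha$. It must forget the open lamps, because $r/a\approx m^\alpha$. A step in $p$ opens or closes about $m/s$ lamps, and $am/s\approx m^\alpha$, so it must also forget the remote lamps with $B_c\ge0$. A step in $q$ changes about $\sqrt m$ of the signs of the $B_c$, and reaching $\sqrt m$ remote lamps takes $sm^{1/4}\approx m^\alpha$ steps. So it must forget the lamps with $B_c<0$ too. Reaching all of those takes about $m=m^\alpha r$ steps, which puts its prediction at $x$ too far from its prediction at $t_x$. The large girth stops the model from shortening these journeys by averaging over the base.
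\end{remark}

The proof expresses these steps as one linear identity. Below, $\E$ is the average over uniform $x\in\Omega$ or uniform $u\in G$.

\begin{proposition}\label{prop:dual}
For either row of parameters there are real functions $\psi_{x,e}$, $\phi_x$, $\theta_x$ on $\Omega$, indexed by points $x\in\Omega$ and edges $e$ at $x$, such that
\begin{gather}
\psi_{x^e,e}=-\psi_{x,e},\qquad\sum_{e\ni x}\psi_{x,e}=\phi_x+\theta_x,\label{eq:div}\\
\E\sum_{e\ni x}|e|\lip_T\psi_{x,e}\lesssim r,\qquad\E\lip_T\phi_x\lesssim1,\qquad\E\phi_x(x)\ge\frac m{20}.\label{eq:sizes}
\end{gather}
For regression $\theta_x=0$. For classification $\max_x\|\theta_x\|_\infty=o(m)$.
\end{proposition}

\section{Discussion}\label{sec:disc}

Most work on \eqref{eq:bound} compares its two sides for a fixed model. They agree for convex Lipschitz losses on a normed input space \citep{skm19,cranko18}, and \citet{cranko21} and \citet{gck24} study the gap for other losses. A second line of work concerns the further slack in estimating a network's Lipschitz constant from its weights \citep{wpj22}. For Euclidean norms, \citet{goujon26} and \citet{mfs26} show that norm-constrained networks approximate every $1$-Lipschitz map, so Example~\ref{ex:euclid} is relevant to such networks. The obstruction in Theorem~\ref{thm:main} comes from the geometry of the problem, and remains however expressive the networks are. Lipschitz extension and nearest neighbour rules were linked in learning theory by \citet{vlb04}.

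On the extension problem, \citet{jl84} gave a lower bound of order $\sqrt{\log n/\log\log n}$, and \citet{jls86} an upper bound of order $\log n$. These were improved to \eqref{eq:known}, and we know of no earlier lower bound with exponent above $1/2$ for either $\aex$ or $\aex^+$. \citet{st21} passed the square root for the related $0$-extension problem, reaching the exponent $2/3$ with a randomised graph extension. There every point must be assigned to a single terminal. Their bound does not apply when terminals may be averaged, let alone combined with signed weights.

Several of our ingredients are borrowed. Pendant terminals come from \citet{ckr05}, and \citet{nr17} use the resulting metric with a transportation-norm target. Lamplighter metrics are a standard source of examples \citep[e.g.][]{np08}. The selection step in Theorem~\ref{thm:price} is a form of filtering \citep{lv92}, and Lemma~\ref{lem:travel} uses the dyadic argument of Rademacher and Menshov. What we add is the rule deciding which lamps are open, the reduction to a single fibre in Lemma~\ref{lem:local}, and the clipped test functions of Appendix~\ref{app:dual}.

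\section{Conclusion}\label{sec:conc}

Lipschitz regularisation finds nearly optimal robust models whenever Lipschitz maps from inputs to labels extend well. In general it loses a factor of at least $(\log n)^{11/20-o(1)}$ in regression and $(\log n)^{9/16-o(1)}$ in classification, and at most $O(\log n/\log\log n)$ in both. Our examples are asymptotic and high dimensional. We do not claim that either exponent is optimal, and the exact order of $\aex(n)$ remains open.

\appendix

\section{Proof of Theorem~\ref{thm:price}}

\begin{lemma}\label{lem:nn}
If $d_Y(y_i,y_j)\le d_X(x_i,x_j)$ for all $i,j$, then the nearest neighbour rule has robust risk at most $2\rho$, for every $\kappa\in[1/2,\infty]$.
\end{lemma}
\begin{proof}
Let $x_j$ be the first sample input nearest to $x$. For every $i$ and $y$,
\[
d_Y(y_j,y)\le d_X(x_j,x_i)+d_Y(y_i,y)\le2d_X(x,x_i)+d_Y(y_i,y).
\]
This is at most twice the cost of moving $(x_i,y_i)$ to $(x,y)$. Integrate against a coupling.
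\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:price}]
Let $f$ have robust risk $R$ on a sample of size $n'\le n$. An adversary who may only move inputs to other sample inputs solves a finite linear programme of value at most $R$. Its dual gives $\lambda\ge0$ and numbers $l_i$ with
\[
\lambda\rho+\frac1{n'}\sum_il_i\le R,\qquad\ell_f(x_j,y_i)\le l_i+\lambda d_X(x_i,x_j)\quad\text{for all }i,j.
\]
In particular $l_i\ge0$. The triangle inequality gives
\begin{equation}\label{eq:pair}
d_Y(y_i,y_j)\le\ell_f(x_j,y_i)+\ell_f(x_j,y_j)\le l_i+l_j+\lambda d_X(x_i,x_j).
\end{equation}

Go through the indices in increasing order of $l_i$. Keep $i$ if $\lambda d_X(x_i,x_j)>l_i$ for every $j$ already kept. By \eqref{eq:pair}, the map $x_i\mapsto y_i$ is $3\lambda$-Lipschitz on the kept points. Extend it to a $3K\lambda$-Lipschitz model $g$, which has zero loss on those points. If $i$ was discarded, some kept $j$ has $l_j\le l_i$ and $\lambda d_X(x_i,x_j)\le l_i$. Then
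\[
\ell_g(x_i,y_i)\le3K\lambda d_X(x_i,x_j)+d_Y(y_j,y_i)\le(3K+3)l_i.
\]
Hence $\risk(g;\mu)+\rho\lip_X(\ell_g)\le6KR$. This proves all the upper bounds.

For the lower bound let $h$ be a $1$-Lipschitz map from $T\subseteq X$, $|T|\le n$, into a Banach space. Let $\mu$ be uniform on its graph and put $P=P_{\rm reg}(n)$. By Lemma~\ref{lem:nn}, for every $\rho$ some $f$ has $\risk(f;\mu)+\rho\lip(f)\le2P\rho+\rho^2$. So $\lip(f)\le2P+\rho$, and $\|f(t)-h(t)\|=O(\rho)$ on $T$ as $\rho\to0$. Fix real Lipschitz functions $\eta_t$ equal to $1$ at $t$ and to $0$ on the rest of $T$. Then $f+\sum_t\eta_t\cdot(h(t)-f(t))$ extends $h$ and has Lipschitz constant at most $2P+O(\rho)$.
\end{proof}

\section{Geometry of the lamplighter space}

\begin{lemma}\label{lem:matrix}
There is a sign matrix satisfying \eqref{eq:H}.
\end{lemma}
\begin{proof}
Take independent uniform signs, and let $k=|I|+|J|$. The unit spheres of $\R^I$ and $\R^J$ have $1/4$-nets of sizes at most $9^{|I|}$ and $9^{|J|}$. The norm of $H_{I,J}$ is at most twice the maximum of its bilinear form on these nets. By Hoeffding's inequality it exceeds $2t$ with probability at most $9^ke^{-t^2/2}$. There are at most $(2m)^k$ pairs $(I,J)$ for each $k$. With $t^2=2k\log(54m)$ the total failure probability is at most $\sum_{k\ge2}3^{-k}<1$.
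\end{proof}

The next lemma says that a short path cannot flip many lamps that are far from being open.

\begin{lemma}\label{lem:travel}
There is $\Lambda=O(\log^3m)$ with the following property. Let $(u,w),(u',w')\in\Omega$ be at distance $\tau$, and let $S=\{c:w_c\ne w'_c\}$. Take either $\gamma_c=s\,\zeta(A_c(u))$ for all $c$, or $\gamma_c=B_c(u)^-$ for all $c$. Then
\[
a|S|\le\tau,\qquad\sum_{c\in S:\ \gamma_c^2\ge2\Lambda\tau}\gamma_c^2\le2\Lambda\tau^2.
\]
\end{lemma}
\begin{proof}
If $\tau=4m$, use $a|S|\le m$ and $\sum_c\gamma_c^2\le\max(ms^2,2C_0m^2\log m)$.

Otherwise take a shortest path. It has at least $|S|$ lamp edges, which gives the first bound. Let it have $k\le\tau$ base edges. Let $v_0,\dots,v_k$ be the successive values of $p$ for the first choice of $\gamma$, and of $q$ for the second. Each $c\in S$ is open somewhere on the path, so
\[
\gamma_c\le\max_{t\le k}|(H(v_t-v_0))_c|.
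\]
We may assume $k\ge1$. Let $J$ be the set of coordinates of $v$ that ever change, so that $|J|\le k$, and put $b=1+\lfloor\log_2k\rfloor$.

For a dyadic interval $Q\subseteq[0,k]$ with integer endpoints, let $\Delta_Q$ be the increment of $v$ across $Q$. It is supported on $J$. As $v$ stays in the cube and changes at most one coordinate per step, $\|\Delta_Q\|_2^2\le4|Q|$, and so $\sum_Q\|\Delta_Q\|_2^2\le4bk$. Each $[0,t]$ splits into at most $b$ such intervals, whence $\gamma_c^2\le b\sum_Q(H\Delta_Q)_c^2$. For every $S'\subseteq S$, \eqref{eq:H} now gives
\[
\sum_{c\in S'}\gamma_c^2\le4b^2k\,\|H_{S',J}\|_{\rm op}^2\le\Lambda\tau|S'|+\Lambda\tau^2.
\]
For $S'=\{c\in S:\gamma_c^2\ge2\Lambda\tau\}$, the first term on the right is at most half the left side.
\end{proof}

The \emph{fibre} over $u$ is $\{u\}\times\{\pm1\}^m$. A function on $\Omega$ is \emph{local at $u$} if it vanishes over every $u'$ with $d_G(u,u')\ge m$. We will use the fact that a function which is $\lambda$-Lipschitz along edges and bounded by $2m\lambda$ is $\lambda$-Lipschitz for $d$.

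\begin{lemma}\label{lem:local}
For each $u$, let $\Phi_u$ be $\lambda_u$-Lipschitz, local at $u$, and zero on the fibre over $u$. Then $\Phi_u=\sum_{j\in[2m]}\Psi_{u,j}$ with $\lip\Psi_{u,j}\le\lambda_u/(2m-1)$, in such a way that $\Phi'_u=\sum_j\Psi_{u^j,j}$ is zero on the fibre over $u$ and
\[
\lip\Phi'_u\le\frac{\max_j\lambda_{u^j}}{2m-1}.
\]
\end{lemma}
\begin{proof}
The vertices $u'$ with $1\le d_G(u,u')<m$ fall into $2m$ branches, according to the first colour on the unique geodesic from $u$. Let $\Psi_{u,j}$ be $0$ over branch $j$ and $\Phi_u/(2m-1)$ elsewhere. These functions sum to $\Phi_u$.

An edge leaving branch $j$ ends over $u$ or over a vertex at distance $m$ from $u$. So $\Psi_{u,j}$ vanishes at both its ends. Along every other edge the Lipschitz bound is inherited from $\Phi_u$. Since $|\Phi_u|\le m\lambda_u$, the bound holds for $d$.

The function $\Psi_{u^j,j}$ is supported over vertices at distance between $2$ and $m$ from $u$ whose geodesic from $u$ begins with colour $j$. By the girth assumption these sets, for different $j$, are disjoint and not adjacent. So on any edge at most one summand of $\Phi'_u$ is nonzero, and the remaining claims follow.
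\end{proof}

\section{Proof of Proposition~\ref{prop:dual}}\label{app:dual}

We first prove an identity on one fibre, then bound its terms, and finally extend it to $\Omega$.

\subsection*{Step 1: an identity on the fibre}

Fix $u=(u_0,p,q)$. Write $\omega_c=\omega(A_c)$, $\zeta_c=\zeta(A_c)$ and $b_c=B_c/\sqrt m$. Define $\Theta$ on the odd integers by $\Theta(-1)=0$ and
\[
\Theta(A-1)-\Theta(A+1)=2\bigl(\zeta(A)-\omega(A)\bigr)\qquad(A\text{ even}).
\]
It has period $4s$ and takes values in $[0,s]$. Let $\clip$ be truncation to $[-M,M]$. For $i\in[m]$ and $w\in\{\pm1\}^m$ put
\begin{align*}
g_{u,i}(w)&=\frac{p_i}m\sum_cH_{ci}\,\Theta(A_c-H_{ci}p_i)\,b_c^+w_c,\\
g_{u,m+i}(w)&=-q_i\clip L_i(w),\qquad\text{where }L_i(w)=\frac1{\sqrt m}\sum_cH_{ci}\zeta_cw_c.
\end{align*}
Neither $A_c-H_{ci}p_i$ nor $b_c$ depends on $p_i$, and $L_i$ does not depend on $q$. Hence
\begin{equation}\label{eq:anti}
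g_{u^j,j}=-g_{u,j}\qquad(j\in[2m]).
\end{equation}

Exactly $(m\pm A_c)/2$ of the products $H_{ci}p_i$ equal $\pm1$. Therefore
\[
\frac1m\sum_iH_{ci}p_i\,\Theta(A_c-H_{ci}p_i)=\zeta_c-\omega_c+\xi_c,\qquad
\xi_c=\frac{A_c}{2m}\bigl(\Theta(A_c-1)+\Theta(A_c+1)\bigr),
\]
and $|\xi_c|\le s|A_c|/m$. Also $\sum_iq_iL_i(w)=\sum_c\zeta_c(b_c^+-b_c^-)w_c$. Adding up gives
\begin{equation}\label{eq:fibre}
\sum_{j\in[2m]}g_{u,j}+O_u=N_u+R_u,
\end{equation}
where
\[
O_u=\sum_{c\text{ open}}b_c^+w_c,\qquad
N_u=\sum_c(\zeta_cb_c^-+\xi_cb_c^+)w_c,\qquad
R_u=\sum_iq_i(L_i-\clip L_i).
\]
By \eqref{eq:H}, $\sum_iL_i(w)^2\le2C_0m\log m$ for all $w$. Since $|L-\clip L|\le L^2/M$,
\begin{equation}\label{eq:Rsup}
\|R_u\|_\infty\le2C_0m\log m/M=o(m).
\end{equation}

For uniform $u$, the variables $A_c$ and $B_c$ are independent sums of $m$ uniform signs. Their law is unimodal, with atoms at most $m^{-1/2}$. A shift by $s$ changes it by $O(s/\sqrt m)=o(1)$ in total variation, so $\E\zeta_c\to1/4$. Moreover $\E b_c^-\to(2\pi)^{-1/2}$ and $\E|\xi_c|b_c^+\le s/\sqrt m$. With $\mathbf 1$ the all-ones vector, for large $m$ we get
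\begin{equation}\label{eq:value}
\E N_u(\mathbf 1)\ge m/11.
\end{equation}

\subsection*{Step 2: norm estimates}

For $g:\{\pm1\}^m\to\R$, let $\|g\|_u$ be the least $\lambda$ such that $|g|\le\lambda m$ and
\[
|g(w)-g(w')|\le\lambda\,d\bigl((u,w),(u',w')\bigr)\quad\text{for all }w,w',u'.
\]
This is a norm. In this step $\tau>0$ and $S$ are as in Lemma~\ref{lem:travel}. Let $S_\zeta$ be the set of lamps in $S$ that are remote at $u$, and let $k=|S_\zeta|$. That lemma gives
\begin{equation}\label{eq:k}
k\le\tau/a\ \text{ always},\qquad k\le2\Lambda\tau^2/s^2\ \text{ if }2\Lambda\tau\le s^2.
\end{equation}
Put $\beta=1+\max_c(|A_c|+|B_c|)/\sqrt m$. Then $\beta\le3\sqrt m$, and $\E\beta^2\lesssim1$ by Hoeffding's inequality.

\emph{The terms $g_{u,i}$ and $O_u$.} Since $a|S|\le\tau$, a linear function $\sum_cv_cw_c$ has norm at most $2\|v\|_\infty/a$. By \eqref{eq:params},
\begin{equation}\label{eq:n1}
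\|g_{u,i}\|_u\le\frac{2s\beta}{am}\lesssim\frac{\beta r}m,\qquad\|O_u\|_u\le\frac{2\beta}a\lesssim\beta r.
\end{equation}

\emph{The clipped terms.} The increment of $g_{u,m+i}$ is at most $2\min(M,k/\sqrt m)$. If $2\Lambda\tau\le s^2$, bound the minimum by the geometric mean and use \eqref{eq:k}. Otherwise use $M\le2\Lambda M\tau/s^2$. As $|g_{u,m+i}|\le M\le mM/s^2$, we obtain
\begin{equation}\label{eq:n2}
\|g_{u,m+i}\|_u\lesssim\frac{\sqrt M}{s\,m^{1/4}}+\frac M{s^2}\lesssim\frac rm.
\end{equation}

\emph{The term $N_u$.} The part involving $\xi_c$ has norm at most $2s\beta^2/(a\sqrt m)\lesssim\beta^2$. The other part is bounded by $\beta m$, and its increment is at most $2m^{-1/2}\sum_{c\in S}\gamma_c$ with $\gamma_c=B_c^-$. Put $t=\sqrt{2\Lambda\tau}$ and $Z=\sum_{c:\gamma_c>0}1/\gamma_c$. Use $\gamma_c\le t^2/\gamma_c$ when $0<\gamma_c<t$, and $\gamma_c\le\gamma_c^2/t$ when $\gamma_c\ge t$. By Lemma~\ref{lem:travel} and $\tau\le4m$,
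\[
\sum_{c\in S}\gamma_c\le t^2Z+\frac{2\Lambda\tau^2}t\lesssim\tau(Z+\sqrt m).
\]
Thus $\|N_u\|_u\lesssim\beta^2+Z/\sqrt m$. We have $Z\le m$, and $\E Z\le\sqrt m\sum_{j\le m}1/j$ by the bound on the atoms. Hence
\begin{equation}\label{eq:n3}
\E\|N_u\|_u\lesssim1,\qquad\max_u\|N_u\|_u\lesssim m.
\end{equation}

\emph{The term $R_u$.} For both rows, \eqref{eq:fibre} and the bounds above give
\begin{equation}\label{eq:n4}
\E\|R_u\|_u\lesssim r,\qquad\max_u\|R_u\|_u\lesssim m.
\end{equation}
For regression we need more. Let $I$ be the set of $i$ with $|L_i(w)|>M$ or $|L_i(w')|>M$, so that $|I|\lesssim m/M^2$. The map $L\mapsto L-\clip L$ is $1$-Lipschitz and vanishes on $[-M,M]$. By Cauchy--Schwarz and \eqref{eq:H},
\[
|R_u(w)-R_u(w')|\le\sum_{i\in I}|L_i(w)-L_i(w')|\le2\sqrt{|I|k/m}\,\|H_{S_\zeta,I}\|_{\rm op}\lesssim\frac kM+\frac{\sqrt{mk}}{M^2}.
\]
Here $k/M\le\tau$, because $aM=1$. If $2\Lambda\tau\le s^2$, then \eqref{eq:k} gives $\sqrt{mk}/M^2\lesssim\tau\sqrt m/(M^2s)\le\tau$. Otherwise use $\sqrt{mk}/M^2\le k/M+m/M^3$ and $m/M^3\le s^2\lesssim\tau$. With \eqref{eq:Rsup} this proves
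\begin{equation}\label{eq:n5}
\|R_u\|_u\lesssim1\qquad\text{for the regression row.}
\end{equation}

\subsection*{Step 3: extension to $\Omega$}

We use McShane's theorem: a real Lipschitz function extends from any subset with the same Lipschitz constant and, after truncation, the same supremum norm.

For each edge $\{u,u^j\}$ of $G$, consider the function equal to $g_{u,j}(w)$ on both fibres and to $0$ over all vertices at distance at least $m$ from either endpoint. Those vertices are at distance at least $m-1$ from both endpoints. So by \eqref{eq:anti} its Lipschitz constant is at most $2\max(\|g_{u,j}\|_u,\|g_{u^j,j}\|_{u^j})$. Choose one extension $\bar g_{u,j}$ per edge and set $\bar g_{u^j,j}=-\bar g_{u,j}$.

In the same way extend $N_u$ and $R_u$ from the fibre over $u$ to functions $\bar N_u$ and $\bar R_u$ that are local at $u$. Their Lipschitz constants are at most $\|N_u\|_u$ and $\|R_u\|_u$, and $\bar R_u$ still satisfies \eqref{eq:Rsup}. Extend $O_u$ explicitly by
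\[
\bar O_u(u',w)=O_u(w)\chi_u(u'),\qquad\chi_u(u')=\bigl(1-d_G(u,u')/m\bigr)^+.
\]
Checking edges gives $\lip\bar O_u\le2\beta/a$.

The function $\Phi_u=\sum_j\bar g_{u,j}+\bar O_u-\bar N_u-\bar R_u$ is local at $u$, and it vanishes on the fibre over $u$ by \eqref{eq:fibre}. Each map $u\mapsto u^j$ preserves the uniform measure. So \eqref{eq:n1}--\eqref{eq:n4} give
\[
\E\sum_j\lip\bar g_{u,j}\lesssim r,\qquad\E\lip\Phi_u\lesssim r,\qquad\max_u\lip\Phi_u\lesssim m.
\]
Lemma~\ref{lem:local} supplies $\Psi_{u,j}$ and $\Phi'_u$ with $\E\sum_j\lip\Psi_{u,j}\lesssim r$ and $\lip\Phi'_u\lesssim1$.

For $z\in\{\pm1\}^m$ let $\sigma_z(u',z')=(u',zz')$, with coordinatewise multiplication. This is an isometry of $\Omega$. For $x=(u,z)$ define
\[
\psi_{x,e}=\begin{cases}
(\bar g_{u,j}-\Psi_{u,j}+\Psi_{u^j,j})\circ\sigma_z&\text{if $e$ is the base edge of colour $j$},\\
(u',z')\mapsto b_c(u)^+z_cz'_c\,\chi_u(u')&\text{if $e$ is the edge of lamp $c$}.
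\end{cases}
\]
Both kinds change sign when $x$ is replaced by $x^e$. The lamp terms sum to $\bar O_u\circ\sigma_z$. Therefore
\[
\sum_{e\ni x}\psi_{x,e}=\Bigl(\sum_j\bar g_{u,j}-\Phi_u+\Phi'_u+\bar O_u\Bigr)\circ\sigma_z=(\bar N_u+\bar R_u+\Phi'_u)\circ\sigma_z.
\]
Set $\theta_x=0$ for regression and $\theta_x=\bar R_u\circ\sigma_z$ for classification, and define $\phi_x$ by \eqref{eq:div}. The claim about $\theta_x$ is \eqref{eq:Rsup}.

It remains to check \eqref{eq:sizes}. The base edges contribute $\lesssim r$ to the first average. A lamp term is bounded by $\beta$, so its constant $\lip_T$ is at most $\beta/r$. The lamp edges thus contribute at most $am\E\beta/r\lesssim r$. The second bound follows from $\lip\Phi'_u\lesssim1$, \eqref{eq:n3} and, for regression, \eqref{eq:n5}. For the third, $\sigma_z(x)=(u,\mathbf 1)$ and $\Phi'_u$ vanishes there, so \eqref{eq:Rsup} and \eqref{eq:value} give $\E\phi_x(x)\ge m/11-o(m)$. \qed

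\section{Proof of Theorem~\ref{thm:main}}

We work at the scale of Section~\ref{sec:lamp}, with $\rho=r$, and rescale at the end. Fix $x_0\in\Omega$. Each pendant point $t_x$ receives a label $y_x$, with $d_Y(y_x,y_{x'})=d_T(x,x')$. The pair $(t_x,y_x)$ enters the sample with multiplicity $k_x=1+\lceil\lip_T\phi_x\rceil$. By \eqref{eq:sizes}, $\E k_x\lesssim1$. We embed the finite input space isometrically in $(\R^D,\|\cdot\|_\infty)$ by its distance functions. Lemma~\ref{lem:nn} gives $\rob\le2r$.

Let $f$ be a model with $L=\lip_X(\ell_f)<\infty$, and put $\varepsilon_x=\ell_f(t_x,y_x)$. Then $\E k_x\varepsilon_x\lesssim\risk(f;\mu)$. Below we construct signed measures $F(x)$ of total mass $1$ on $\Omega$, nonnegative in classification, such that
\begin{equation}\label{eq:F}
\begin{aligned}
|\inp{F(x)-F(x^e),\psi_{x,e}}|&\le(L+1)|e|\lip_T\psi_{x,e},\\
|\inp{F(x)-\delta_x,\phi_x}|&\le\bigl((L+1)r+\varepsilon_x\bigr)\lip_T\phi_x.
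\end{aligned}
\end{equation}
Given these, \eqref{eq:div} yields
\[
\E\phi_x(x)=\E\inp{\delta_x-F(x),\phi_x}+\frac12\E\sum_{e\ni x}\inp{F(x)-F(x^e),\psi_{x,e}}-\E\inp{F(x),\theta_x}.
\]
The last term is zero in regression. In classification it is $o(m)$, because $F(x)$ is a probability measure. By \eqref{eq:sizes} and \eqref{eq:F}, $m\lesssim\risk(f;\mu)+(L+1)r$. Since $r\le\sqrt m$, it follows that $m\lesssim\cert(\mu,r)$.

\paragraph{Regression.}
Let $Y$ be the space of signed measures of total mass $0$ on $\Omega$, normed by $\|v\|=\sup\{\inp{v,\phi}:\lip_T\phi\le1\}$. Put $y_x=\delta_x-\delta_{x_0}$ and $F(x)=f(x)+\delta_{x_0}$. As $\lip(f)=L$, we have $\|F(x)-F(x^e)\|\le L|e|$ and $\|F(x)-\delta_x\|\le Lr+\varepsilon_x$. This gives \eqref{eq:F}.

\paragraph{Classification.}
Here $L$ only controls expected distances to labels, so we turn the test functions into labels. Let $\mathcal T$ consist of the functions $(\phi-\phi(x_0))/\lip_T\phi$, where $\phi$ is a nonconstant $\psi_{x,e}$ or $\phi_x$. Its members are bounded by $4m+2r\le5m$. Put $J=\lceil10m/a\rceil$ and
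\[
Y=\{y_x:x\in\Omega\}\cup(\mathcal T\times[J]),\qquad d_Y\bigl((\phi,j),y_x\bigr)=10m+\phi(x),
\]
with distinct elements of $\mathcal T\times[J]$ at distance $10m$. This is a metric of diameter at most $15m$.

To make every label occur, give each new label one sample point, at a new input at distance $15m$ from all other inputs. Do this before embedding the inputs. Multiply the old multiplicities by $|Y|$, so that the old points keep at least half the mass. The labelling is still $1$-Lipschitz, so the bounds on $\rob$ and $\E k_x\varepsilon_x$ are unaffected.

Let $F(x)$ put mass $f(x)\{y_{x'}\}$ on each $x'\in\Omega$, and add the remaining mass of $f(x)$ at $x_0$. For $\phi\in\mathcal T$,
\[
\ell_f\bigl(x,(\phi,j)\bigr)=10m+\inp{F(x),\phi}-10m\,f(x)\{(\phi,j)\}.
\]
Hence the $L$-Lipschitz function $h=\frac1J\sum_j\ell_f(\cdot,(\phi,j))-10m$ satisfies $0\le\inp{F(x),\phi}-h(x)\le a$ on $\Omega$. The triangle inequality gives $|h(t_x)-\phi(x)|\le\varepsilon_x$. Since $a\le|e|$ and $a\le r$, both parts of \eqref{eq:F} follow.

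\paragraph{Rescaling.}
In both settings the sample has size $\exp(O(m\log m))$. We may therefore take an even $m$ of order $\log n/\log\log n$ for which this is at most $n$. Divide the input metric, the label metric and $\rho$ by $15m$. The sample labels then have diameter at most $1$, while $\rob\le m^{-\alpha}$ and $\cert\ge(\log m)^{-C}$. \qed

\end{document}
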